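\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\MMS}{\mathsf{MMS}}

\title{Maximin-Aware Allocations up to Polylogarithmically Many Goods with Few Types of Symmetric Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible goods is maximin-aware if every agent can tell, from her own bundle alone, that somebody else is no better off. Such allocations need not exist, and we ask how many goods an agent must disregard before the guarantee can be met exactly. For $n$ agents with equal weights, whose additive valuations over $m$ goods fall into $r$ types, we show that $O(r\log^2 n\log m)$ goods suffice, and we compute the allocation in polynomial time. The standard bound is $n-1$. A recent example of Farhat implies that no constant suffices for two types, and we show that with unequal weights two types can require $n-2$ goods.

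The proof rests on a new rounding theorem for the configuration linear program, which loses polylogarithmically many \emph{items} where earlier theorems lose whole \emph{bundles}. For equal weights and $r$ types, it also yields exact maximin shares with a subsidy worth $O(r\log^2 n\log m)$ goods, or with that many chores left unallocated. For bin packing, it packs all but $O(\log^3 m)$ of any $m$ items into at most the optimal number of bins, in polynomial time.
\end{abstract}

\section{Introduction}

When resources are divided among many participants, each of them wants evidence that she has been treated fairly. The literature offers two kinds of evidence; see the survey \cite{survey}. Envy-based notions, such as \emph{envy-freeness up to one good} (EF1) \cite{lipton,budish}, compare an agent's bundle with the bundles of the others. Share-based notions compare it with a threshold. The best known threshold is the \emph{maximin share} (MMS) \cite{budish}, the value an agent can secure by dividing the goods into $n$ bundles and choosing last. Maximin shares cannot always be met, even for additive valuations \cite{kpw}.

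\subsection{Epistemic Fair Allocation}

An agent who sees only her own bundle cannot test for envy. Epistemic notions respond by asking that \emph{some} distribution of the remaining goods be fair to her \cite{aziz,caragiannis}. Chan, Chen, Li and Wu \cite{chan} instead asked for a guarantee under \emph{every} distribution. An allocation is \emph{maximin-aware} (MMA) if, however the remaining goods are distributed, some other agent receives no more than she does. In the relaxations MMA1 and MMAX, the agent first disregards one good outside her bundle.

Chan et al.\ proved that MMA1 allocations exist for three additive agents and for identical additive valuations. Wei, Li and Li \cite{wei} extended these notions to chores and to weighted agents. For chores, they showed that one item is always enough. For goods with equal weights, they obtained a $0.618$-approximation. Neither paper determines how many goods must be disregarded if the comparison is to hold exactly. EF1 gives the bound $n-1$, that is, one good for every other agent.

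\subsection{Our Problem and Main Contribution}

We call an allocation MMA$k$ if each agent is maximin-aware after disregarding at most $k$ goods outside her bundle. Two agents have the same \emph{type} if their sorted lists of values are proportional. Their rankings may be unrelated. For example, agents who submit arbitrary rankings and choose among $r$ scoring vectors form at most $r$ types.

Our main result (Theorem~\ref{thm:main}) is that, for equal weights and $r$ types, an MMA$k$ allocation with
\[
k=O(r\log^2 n\log m)
\]
exists and can be computed in polynomial time. There is no restriction on the values or on the sizes of the bundles. For fixed $r$ and polynomially many goods, this improves exponentially on $n-1$. It gives no improvement when $r$ is comparable to $n$.

Two observations complement the theorem. First, an example of Farhat \cite{farhat} for ordinal maximin shares implies that $k$ must grow with $n$ already for two types. In particular, MMA1 and MMAX allocations need not exist (Proposition~\ref{pro:lower}). Second, the assumption of equal weights cannot be dropped: with unequal weights, two types can force $k\ge n-2$ (Proposition~\ref{pro:weights}).

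The technical contribution is Theorem~\ref{thm:round}. It turns any fractional solution of the configuration linear program for one additive valuation into an integral solution, at the cost of polylogarithmically many additional items. Standard rounding loses a few whole bundles. This is too much for maximin-awareness, because a single bundle may contain far more than $n$ goods.

We overcome this by a dichotomy. Rounding a value to a nearby value wastes little, unless there are many pairs of items with close but different values. In that case, exchanges within these pairs adjust a bundle very precisely, and the adjustment pays for rounding on a finer scale. At the first scale where such pairs become scarce, both costs are small.

The same theorem gives exact maximin shares with a subsidy worth $O(r\log^2n\log m)$ goods (Corollary~\ref{cor:subsidy}). Its counterpart for chores gives exact maximin shares with that many chores unallocated (Corollary~\ref{cor:chores}). It also packs all but $O(\log^3m)$ items of any bin packing instance into at most the optimal number of bins (Corollary~\ref{cor:bins}). We are not aware of earlier polylogarithmic bounds for these problems when bundle sizes are unrestricted.

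\subsection{Other Related Work}

Akrami et al.\ \cite{akrami} asked how many goods must be copied to meet all maximin shares, and showed that $n-2$ copies suffice. Ezra and Garbuz \cite{ezra} obtained $O(m\sqrt{\log n/n})$ copies. Feige and Grinberg \cite{fg1} proved that the shares computed with $n+O(\log^2n)$ bundles can be met, and deduced a bound of $O(m\log^2n/n)$ copies. These bounds allow any number of types, but none of the copy bounds is sublinear once $m\ge n^2$. Building on a construction for bin packing \cite{openai}, Farhat \cite{farhat} showed that two types can require $\Omega(\log^*n)$ copies. He also showed that $O(\log n)$ copies suffice when all maximin partitions consist of triples. The multiplicative loss for MMS tends to zero as $n$ grows \cite{fg2,lin}, and by \cite{wei} the same then holds for MMA1.

For bin packing, Karmarkar and Karp \cite{kk} lose $O(\log^2\mathrm{OPT})$ bins, and Hoberg and Rothvoss \cite{hr} lose $O(\log\mathrm{OPT})$ bins. Our outer loop is that of \cite{kk}: group the values, pass to a basic solution, keep its integral part and repeat. Treating the difference of two items as a small item is the idea of the differencing method \cite{differencing}, and filling bundles one at a time is standard for MMS \cite{ghodsi}. The new ingredient is that one quantity measures both the loss from grouping and the supply of small differences.

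\section{Preliminaries}

There are $n\ge2$ agents $N=\{1,\ldots,n\}$ and $m\ge2$ goods $M=\{e_1,\ldots,e_m\}$. Agent $i$ has a nonnegative additive valuation $v_i$ and a weight $w_i>0$. The weights are equal unless stated otherwise. Claims about running time assume rational values. An allocation $\mathcal A=(A_1,\ldots,A_n)$ is a partition of $M$, and $A_{-i}=M\setminus A_i$. Logarithms are to base two.

\subsection{Fairness Concepts}

\begin{definition}[\textbf{EF1}]
An allocation is EF1 if for all $i\ne j$ there is $S\subseteq A_j$ with $|S|\le1$ and $v_i(A_i)/w_i\ge v_i(A_j\setminus S)/w_j$.
\end{definition}

\begin{definition}[\textbf{MMS}]
For $S\subseteq M$, let $\MMS_i(S,d)$ be the maximum of $\min_j v_i(C_j)$ over all partitions $(C_1,\ldots,C_d)$ of $S$. The maximin share of agent $i$ is $\MMS_i(M,n)$.
\end{definition}

\subsection{Maximin-Aware and Its Relaxations}

\begin{definition}[\textbf{MMA$k$}]
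A bundle $A_i$ is MMA$k$ to agent $i$ if there is $S\subseteq A_{-i}$ with $|S|\le k$ such that
\[
v_i(A_i)\ge\MMS_i(A_{-i}\setminus S,\,n-1).
\]
An allocation is MMA$k$ if this holds for every agent. For unequal weights, the right-hand side is replaced, as in \cite{wei}, by the maximum of $w_i\min_{j\ne i}v_i(C_j)/w_j$ over all partitions $(C_j)_{j\neq i}$ of $A_{-i}\setminus S$.
\end{definition}

The cases $k=0$ and $k=1$ are MMA and MMA1. MMAX requires the inequality for every singleton $S$, so it implies MMA1. A bundle that is MMA$k$ to an agent remains so when goods are added to it.

\begin{example}
Suppose that $n=3$, that an agent values five goods at $5,5,4,2,2$, and that she receives one good of value $2$. Whichever single good she disregards, the other two agents could each hold a value of at least $5$. If she disregards the two best goods, one of them holds at most $2$. Her bundle is MMA2 but not MMA1.
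\end{example}

\paragraph{Ordered instance.}
An instance is \emph{ordered} if $v_i(e_1)\ge\cdots\ge v_i(e_m)$ for every $i$. Sorting each agent's values turns any instance into an ordered one, in which agents of the same type have the same valuation up to scaling. The following reduction is due to \cite{bouveret} for MMS and to \cite{wei} for $k=1$.

\begin{lemma}\label{lem:ordered}
An allocation $\mathcal A'$ of the ordered instance can be converted in polynomial time into an allocation $\mathcal A$ of the original instance in which no agent's value is smaller. If $\mathcal A'$ is MMA$k$, so is $\mathcal A$.
\end{lemma}

\begin{proof}
Fix a strict ranking for each agent that is consistent with her values. For $p=1,\ldots,m$, the owner of $e_p$ in $\mathcal A'$ picks her highest ranked remaining good, which has rank at most $p$. Thus her value does not decrease. Moreover, for every $p$, the set $A_{-i}$ contains at most as many of agent $i$'s top $p$ goods as $A'_{-i}$ does. These two sets have the same size, so the $j$-th best good of $A_{-i}$ is worth at most the $j$-th best good of $A'_{-i}$. Disregarding corresponding goods proves the second claim.
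\end{proof}

\section{Connections between MMA\texorpdfstring{$k$}{k} and Other Fairness Notions}

\subsection{EF1}

\begin{lemma}\label{lem:ef1}
For arbitrary weights, every EF1 allocation is MMA$(n-1)$.
\end{lemma}

\begin{proof}
Let $S$ collect the goods that agent $i$ removes in her $n-1$ comparisons. Adding these comparisons gives $v_i(A_{-i}\setminus S)\le\frac{v_i(A_i)}{w_i}\sum_{j\ne i}w_j$. So every partition of $A_{-i}\setminus S$ has a part with $v_i(C_j)/w_j\le v_i(A_i)/w_i$.
\end{proof}

EF1 allocations can be computed in polynomial time for all weights \cite{chakraborty}. Wei et al.\ \cite{wei} showed that MMA1 can fail for unequal weights. In fact, Lemma~\ref{lem:ef1} is then nearly optimal.

\begin{proposition}\label{pro:weights}
For every $n\ge3$, there is an instance with unequal weights, two types and $O(n^2)$ goods that has no MMA$(n-3)$ allocation.
\end{proposition}

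\begin{proof}
There are $n-2$ large goods and $6n^2$ small goods. Agents $1,\ldots,n-1$ are light and have a common weight. The weight of agent $n$ is $W=m+1$ times larger, and she values every good at $1$. The light agents value a small good at $1$ and a large good at $3nW$. Let $k=n-3$.

If the light agents hold at least $n-1+k$ goods in total, the benchmark of agent $n$ is at least $W>m$, and she is not satisfied. Otherwise they hold fewer than $2n$ goods. One of them has no large good, so her value is below $2n$. After she disregards $k$ goods, a large good and at least $6n^2-3n$ small goods remain outside her bundle. Assigning the large good to agent $n$ and $3n$ small goods to each other light agent shows that her benchmark is at least $3n$.
\end{proof}

\subsection{MMS}

From now on the weights are equal. We use the following result, where $\log^*$ is the iterated logarithm.

\begin{theorem}[Farhat {\cite[Corollary 1]{farhat}}]\label{thm:farhat}
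Let $\eta>0$ and $d\ge n\ge2$, with $\log^*d\ge6$ and $1332(d-n)<\log^*d-3$. There is an instance with $n$ agents, two valuations and $3d$ goods such that all values are within $\eta$ of $1/3$, $\MMS_i(M,d)=1$ for every $i$, and no allocation gives every agent value at least $1$.
\end{theorem}

\begin{proposition}\label{pro:lower}
For all sufficiently large $n$, there is an instance with equal weights and two types that has no MMA$k$ allocation for some $k=\Omega(\log^*n)$. In particular, MMA1 and MMAX allocations need not exist.
\end{proposition}

\begin{proof}
Take $k=\lfloor(\log^*n-4)/1332\rfloor-2$, $d=n+k+2$ and $\eta=1/20$ in Theorem~\ref{thm:farhat}. In any allocation some agent has value below $1$, and hence holds at most three goods. These goods and any $k$ others meet at most $k+3$ of the $d$ bundles that witness $\MMS_i(M,d)=1$. At least $n-1$ bundles of value at least $1$ remain intact.
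\end{proof}

In the positive direction, it is enough to meet maximin shares with the help of a small reserve of the most valuable goods.

\begin{lemma}\label{lem:reserve}
Consider an ordered instance and an integer $q$ with $1\le q\le n-1$ and $3q<m$. Let $T_0$ be the first $2q$ goods, $T$ the next $q$ goods, and $M'$ the rest. Put $u_i=\min_{e\in T}v_i(e)$. Given disjoint sets $B_1,\ldots,B_n\subseteq T\cup M'$ with
\begin{equation}\label{eq:reserve}
\sum_{e\in B_i}\min\{v_i(e),u_i\}\ \ge\ \MMS_i(M',n)\qquad\text{for all }i,
\end{equation}
an MMA$(3q+1)$ allocation can be computed in polynomial time.
\end{lemma}

\begin{proof}
At most $q$ of the sets $B_i$ meet $T$. Add two goods of $T_0$ to each of these, and call the resulting $n$ sets $A_1,\ldots,A_n$. We show that $A_i$ is MMA$(3q+1)$ to agent $i$. The remaining goods can then be allocated arbitrarily.

Write $\mu=\MMS_i(M',n)$. If $M'\subseteq A_i$, the claim is immediate. Otherwise, let $e$ be the best good of $M'\setminus A_i$, and let agent $i$ disregard $e$ and $(T_0\cup T)\setminus A_i$. Suppose that $M'\setminus(A_i\cup\{e\})$ has a partition $C_1,\ldots,C_{n-1}$ with every $v_i(C_j)>v_i(A_i)$. Then $u_i\ge v_i(e)>0$. In both cases below we partition $M'$ into $n$ sets of value greater than $\mu$, which is a contradiction.

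\underline{Case 1: $B_i\cap T=\emptyset$.} Here $v_i(A_i)\ge\mu$, and we take $A_i\cup\{e\},C_1,\ldots,C_{n-1}$.

\underline{Case 2: $B_i\cap T\ne\emptyset$.} Here $v_i(C_j)>v_i(A_i)\ge\mu+2u_i$. Every good of $M'$ is worth at most $u_i$, so we can remove from each $C_j$ goods of total value in $[u_i,2u_i)$. What remains of $C_j$ is worth more than $\mu$. Add $e$ and all removed goods to $B_i\cap M'$. By (\ref{eq:reserve}), the resulting set is worth at least $\mu-qu_i+v_i(e)+(n-1)u_i>\mu$.
\end{proof}

\section{Computing MMA\texorpdfstring{$k$}{k} Allocations}

\subsection{Rounding for a Single Valuation}

In this subsection an item is just a number in $(0,1]$, and items of value zero are ignored. We represent an item of value $a$ by the indicator function of $(0,a]$. A \emph{profile} is a nonnegative linear combination of finitely many items. Equivalently, it is a nonnegative, nonincreasing, left-continuous step function on $(0,1]$.

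For a profile $F$, the number $F(t)$ is the amount of items of value at least $t$. We write $F(t^+)$ for the amount of value greater than $t$. The total amount is $|F|=F(0^+)$, and the total value is $v(F)=\int_0^1F$. Integer-valued profiles are finite multisets of items, and we call them \emph{bundles}. Addition of bundles is union of multisets, and the constant function $c$ consists of $c$ \emph{unit items} of value $1$. Inequalities and ceilings are pointwise.

A \emph{fractional solution of size $s$} is a finite family of bundles $B$ with coefficients $x_B>0$ that sum to the integer $s$. Its profile is $\sum_Bx_BB$.

\begin{theorem}\label{thm:round}
Consider a fractional solution of size $s\ge1$ whose bundles have value at least $\tau>0$, and whose profile $F$ satisfies $|F|\le m$, where $m\ge2$. Let $\lambda=\lceil\log m\rceil$ and $\ell=\lfloor\log s\rfloor+1$. There are bundles $B_1,\ldots,B_s$, each of value at least $\tau$, with
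\[
B_1+\cdots+B_s\ \le\ F+400\lambda\ell^2 .
\]
They can be computed in time polynomial in $s$, $m$ and the length of the given solution, with bundles listed item by item.
\end{theorem}

We first define the quantity that drives the proof. The \emph{cells of level $j$} are the $2^j$ intervals $(\alpha,\beta]$ of length $2^{-j}$ that partition $(0,1]$. For $t$ in the cell $(\alpha,\beta]$, let
\[
G_j(t)=\min\bigl\{F(t)-F(\beta^+),\ F(\alpha^+)-F(t)\bigr\},
\qquad \Phi_j=\int_0^1G_j .
\]
The point $t$ splits the items of its cell into two parts, and $G_j(t)$ is the amount in the smaller part.

\begin{lemma}\label{lem:spread}
For every profile $F$ and every level $j$, the following hold.
\begin{enumerate}
\item $F-G_j$ and $F+G_j$ are profiles.
\item For every $\gamma>0$, the bundle $\lceil\gamma F\rceil$ contains disjoint pairs of items whose differences are each at most $2^{-j}$ and sum to at least $\gamma\Phi_j-1$.
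\end{enumerate}
\end{lemma}

\begin{proof}
On the cell $(\alpha,\beta]$ we have
\[
F-G_j=\max\{F(\beta^+),\,2F-F(\alpha^+)\},\qquad
F+G_j=\min\{F(\alpha^+),\,2F-F(\beta^+)\}.
\]
Both are nonincreasing, left-continuous step functions with values between $F(\beta^+)$ and $F(\alpha^+)$. This proves the first statement.

For the second, consider the items of $\lceil\gamma F\rceil$ in one cell. Pair the largest with the smallest, the second largest with the second smallest, and so on. Fix $t$ in the cell, and suppose that $x$ of these items are at least $t$ and $y$ are below $t$. Exactly $\min\{x,y\}$ pairs have one item of each kind. Taking ceilings changes each of the two amounts by at most $1$, so $\min\{x,y\}\ge\gamma G_j(t)-1$. The integral of $\min\{x,y\}$ over $t\in(0,1]$ is the sum of the differences.
\end{proof}

The next lemma shows that $G_j$ also bounds the error of grouping. We use geometric grouping from both ends of each cell.

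\begin{lemma}\label{lem:group}
Let $|F|\le m$ and $0<\epsilon\le1$. The values occurring in $F$ can be divided into at most $8\lambda2^j/\epsilon$ groups of consecutive values with the following property. If $F^\uparrow$ and $F^\downarrow$ are obtained by replacing every value with the largest and the smallest value of its group, respectively, then
\[
F^\uparrow\le F+\epsilon G_j+1\qquad\text{and}\qquad F^\downarrow\ge F-\epsilon G_j-1 .
\]
\end{lemma}

\begin{proof}
Consider a cell containing a total amount $L\le m$. Arrange its values in decreasing order along $[0,L]$, each occupying an interval whose length is its amount. Let $z_0=0$ and $z_{i+1}=(1+\epsilon)z_i+1$. Mark the point $L/2$, and mark $z_i$ and $L-z_i$ whenever $z_i<L/2$. Since $z_i\ge2^{\epsilon i}-1$, such an index satisfies $i<\lambda/\epsilon$. So the marks cut $[0,L]$ into at most $4\lambda/\epsilon$ segments. A value whose interval has a mark in its interior forms a group by itself. The other values are grouped by the segment that contains them. This gives at most $8\lambda/\epsilon$ groups per cell.

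The replacements change $F(t)$ only if some group has values on both sides of $t$, and then by at most the amount in that group. For some $i$, the segment containing the group has length at most $\epsilon z_i+1$ and lies at distance at least $z_i$ from both ends of $[0,L]$. Hence $G_j(t)\ge z_i$, and the bounds follow.
\end{proof}

We now explain how pairs are used. A \emph{kit of depth $d$} is a collection of disjoint pairs of items, divided into levels $1,\ldots,d$. The differences at level $j$ must each be at most $2^{-j}$, and must sum to at least $2^{-j}$. The value of a kit is the total value of all its items. A kit of depth $0$ is empty.

\begin{lemma}\label{lem:fill}
Let $\theta\ge0$, $\sigma=2^{-d}$, and let $b\ge1$ be an integer. Suppose that a bundle $Q$ has $v(Q)\ge b(\theta+\sigma)$ and contains $b-1$ disjoint kits of depth $d$, each of value at most $\theta$. Then we can find $b-1$ disjoint bundles in $Q$, each with value in $[\theta,\theta+\sigma)$.
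\end{lemma}

\begin{proof}
We build the bundles in order. When we start bundle $i$, call an item free if it lies neither in an earlier bundle nor in kits $i,\ldots,b-1$. The free items are worth at least $b(\theta+\sigma)-(i-1)(\theta+\sigma)-(b-i)\theta\ge\theta$. Take the larger item of every pair in kit $i$, and add free items until the value reaches $\theta$. The excess over $\theta$ is now in $[0,1)$.

Process the levels $j=1,\ldots,d$ in turn. At the start of level $j$, the excess is below $2^{1-j}$. While it is at least $2^{-j}$, replace the larger item of a new level-$j$ pair by the smaller one. The excess stays nonnegative, because each difference is at most $2^{-j}$. It falls below $2^{-j}$, because the differences sum to at least $2^{-j}$. After level $d$, the excess is below $\sigma$.
\end{proof}

Algorithm~\ref{alg:round} describes one round. It withdraws a pool $Z$ from the fractional solution and divides the pool into $b$ bundles by Lemma~\ref{lem:fill}. The pool takes slightly worse items than its proportional part of $F$. This leaves room to round up all the other bundles.

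\begin{algorithm}[ht]
\caption{One round}\label{alg:round}
\KwIn{Integers $\lambda,\ell\ge1$, a target $\tau\ge1$, and a fractional solution of size $1\le s<2^\ell$ and total amount at most $2^\lambda$, whose bundles have value at least $\tau$}
\KwOut{Finished bundles and a residual fractional solution}
Lower values until every bundle is worth exactly $\tau$, and let $F$ be the resulting profile\;
Let $h\ge1$ be the least integer with $\Phi_h<20\ell s2^{-h}$ or $32\lambda2^h\ge s$\;
Let $b=\min\{s,32\lambda2^h\}$, $\epsilon=b/(2s)$, $\gamma=\epsilon/(2\ell)$ and $\sigma=2^{1-h}$\;
Let $Z=F$ if $b=s$, and $Z=\epsilon F+\epsilon(F-G_h)$ otherwise\;
Let $Q=(h-1)\lceil\gamma F\rceil+\lceil Z-(h-1)\gamma F\rceil$\;
Add to $Q$ the fewest unit items that make $v(Q)\ge b(\tau+\sigma)$\;
Divide $Q$ into $b$ finished bundles of value at least $\tau$\;
\If{$b<s$}{
Round all values up by Lemma~\ref{lem:group} with $j=h$, and multiply all coefficients by $1-2\epsilon$\;
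Pass to a basic solution $y$ with the same profile and size\;
Finish $\lfloor y_B\rfloor$ copies of each $B$, and keep the coefficients $y_B-\lfloor y_B\rfloor$ as the residual\;
}
\end{algorithm}

If $h\ge2$, the minimality of $h$ gives
\begin{equation}\label{eq:minimal}
32\lambda2^{h-1}<b\qquad\text{and}\qquad \Phi_j\ge20\ell s2^{-j}\quad\text{for }1\le j<h .
\end{equation}
In particular, $h\le\ell$ in all cases. Hence $(h-1)\gamma\le\epsilon$, and $Z-(h-1)\gamma F$ is a profile by Lemma~\ref{lem:spread}. So $Q$ is a bundle that contains $h-1$ disjoint copies of $\lceil\gamma F\rceil$.

\begin{lemma}\label{lem:kits}
Let $\tau\ge1$ and $v(F)\le s\tau$, and choose $h,b,\gamma$ as in Algorithm~\ref{alg:round}. Then $(h-1)\lceil\gamma F\rceil$ contains $b$ disjoint kits of depth $h-1$, each of value at most $\tau/2$.
\end{lemma}

\begin{proof}
We may assume $h\ge2$. We use the $j$-th copy of $E=\lceil\gamma F\rceil$ for level $j$. By Lemma~\ref{lem:spread} and (\ref{eq:minimal}), it contains disjoint pairs whose differences are at most $2^{-j}$ and sum to at least
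\[
\gamma\Phi_j-1\ \ge\ 5b2^{-j}-1\ \ge\ 4b2^{-j}.
\]
Greedily form $2b$ disjoint collections of these pairs, each with total difference in $[2^{-j},2^{1-j})$. Keep the $b$ collections whose items have the least total value. Each of them is worth at most
\[
\frac{v(E)}b\le\frac{\gamma s\tau+1}{b}=\frac{\tau}{4\ell}+\frac1b .
\]
Give each kit one collection of each level. Its value is at most $\tau/4+(h-1)/b$, which is at most $\tau/2$ by (\ref{eq:minimal}).
\end{proof}

\begin{lemma}\label{lem:one}
Algorithm~\ref{alg:round} returns a residual of size $s'\le s/2$ and $s-s'$ finished bundles. All finished and residual bundles have value at least $\tau$. If $S$ is the sum of the finished bundles and $F'$ is the profile of the residual, then $|F'|\le|F|$ and
\[
S+F'\le F+400\lambda\ell .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fill} with $\theta=\tau$ and the kits of Lemma~\ref{lem:kits}. It gives $b-1$ bundles, and the rest of $Q$ is worth at least $\tau$ and forms the last one. So $Q$ can be divided as required.

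We have $v(F)=s\tau$. If $b=s$, then $v(Z)=b\tau$. If $b<s$, then $\epsilon=16\lambda2^h/s$ and $\Phi_h<20\ell s2^{-h}$, so
\begin{equation}\label{eq:loss}
\epsilon\Phi_h<320\lambda\ell ,
\end{equation}
and $v(Z)=b\tau-\epsilon\Phi_h$. In both cases $b\sigma\le64\lambda$, so at most $384\lambda\ell$ unit items are added to $Q$. The $h\le\ell$ ceilings contribute at most $1$ each. Therefore
\begin{equation}\label{eq:pool}
Q\le Z+385\lambda\ell .
\end{equation}
If $b=s$, this proves the lemma with $s'=0$.

Now let $b<s$. After rounding up, at most $8\lambda2^h/\epsilon=s/2$ distinct values occur. The scaled solution has size $s-b$ and profile $(1-2\epsilon)F^\uparrow$. Preserving these takes one linear equation for each value and one for the size. So a basic solution has at most $\lfloor s/2\rfloor+1$ positive coefficients. Their fractional parts are below $1$ and sum to an integer $s'$, which gives $s'\le s/2$. Also $|F'|\le|F^\uparrow|=|F|$. Finally, by Lemma~\ref{lem:group} and (\ref{eq:pool}),
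\begin{align*}
S+F'&=(1-2\epsilon)F^\uparrow+Q\\
&\le\bigl((1-2\epsilon)F+\epsilon G_h+1\bigr)+\bigl(2\epsilon F-\epsilon G_h+385\lambda\ell\bigr)
\le F+400\lambda\ell .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $\tau<1$, lower every value above $\tau$ to $\tau$, and divide all values by $\tau$. Every bundle still meets the target, and a solution of the new problem scales back to a solution of the old one. So we may assume $\tau\ge1$.

Apply Algorithm~\ref{alg:round} repeatedly to the residual, keeping $\lambda$ and $\ell$ fixed. Its first step only lowers the profile. By Lemma~\ref{lem:one}, the residual is empty after at most $\ell$ rounds, and the errors add up to at most $400\lambda\ell^2$.

All steps are greedy, apart from finding basic solutions of explicit linear systems. Residual bundles never gain items, and their number never grows. The values keep a common denominator. In each round, the common denominator of the coefficients is multiplied by $s$ and by the determinant of an integer matrix of polynomial size. So the running time is polynomial.
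\end{proof}

\subsection{Allocation for \texorpdfstring{$r$}{r} Types}

Each type rounds its proportional part of the goods separately. The common order allows us to combine the results. Let
\[
\kappa=400\lceil\log(m+1)\rceil(\lfloor\log n\rfloor+1)^2
\qquad\text{and}\qquad q=r(\kappa+1).
\]

\begin{lemma}\label{lem:types}
Consider an ordered instance with $n$ agents of $r$ types, whose goods are a set $T$ of $q$ goods followed by a set $M'$ of at most $m$ goods. Let $u_i=\min_{e\in T}v_i(e)$. Disjoint sets $B_1,\ldots,B_n$ satisfying (\ref{eq:reserve}) exist and can be computed in polynomial time.
\end{lemma}

\begin{proof}
Fix a type $t$ with $n_t$ agents, and let $i$ be one of them. Write $\mu=\MMS_i(M',n)$. If $\mu=0$, empty sets suffice for this type. Otherwise $u_i>0$. Scale the valuation of every agent of the type so that $u_i=1$, and let $F_t$ be the profile of $M'$.

We need a fractional solution of size $n_t$ whose bundles are worth at least $\mu$ and whose profile is at most $\frac{n_t}nF_t+1$. For existence, give the coefficient $n_t/n$ to each bundle of a maximin partition of $M'$.

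For the computation, consider the linear program that maximizes $\sum_Bx_B$ over the sets $B\subseteq M'$ of value at least $\tau$, subject to each good being used to extent at most $1$. Its pricing problem is the minimum knapsack problem, so it can be solved within a factor $1+1/m$ in polynomial time \cite{pst,gk}. Accept $\tau$ if the solution found has objective at least $n/(1+1/m)$. Every positive $\tau\le\mu$ is accepted. Binary search over the multiples of $1/D$, where $D$ is a common denominator of the values, finds an accepted $\tau$ whose successor is rejected. Hence $\tau\ge\mu$. After scaling its solution to size $n_t$, each good is used to extent at most $(1+1/m)n_t/n$, which gives the required bound on the profile.

Theorem~\ref{thm:round} now gives one bundle of value at least $\mu$ for each agent of the type, with sum
\begin{equation}\label{eq:demand}
S_t\le\frac{n_t}nF_t+\kappa+1 .
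\end{equation}
It remains to replace the items of these bundles by actual goods. An item of value $a$ in $S_t$ may be replaced by any good of $T$, or by any of the first $F_t(a)$ goods of $M'$. Each such good $e$ has $\min\{v_i(e),u_i\}\ge a$.

Fix an integer $p\ge0$, and consider the items of $S_t$ with $F_t(a)\le p$. Evaluating (\ref{eq:demand}) at the smallest of them shows that there are at most $pn_t/n+\kappa+1$. Summing over the types, at most $p+q$ items are restricted to the first $p+q$ goods. This is Hall's condition, so all items can be replaced by distinct goods.
\end{proof}

\begin{theorem}\label{thm:main}
Every instance with $m$ goods and $n$ additive agents of equal weight and $r$ types has an MMA$k$ allocation with $k=3q+1=O(r\log^2n\log m)$. Such an allocation can be computed in polynomial time.
\end{theorem}

\begin{proof}
If $m\le k$, every allocation is MMA$k$. If $n-1\le k$, use Lemma~\ref{lem:ef1}. Otherwise, pass to the ordered instance and define $T_0$, $T$ and $M'$ as in Lemma~\ref{lem:reserve}. Lemma~\ref{lem:types} provides the sets $B_i$, and Lemma~\ref{lem:reserve} turns them into an MMA$k$ allocation. Lemma~\ref{lem:ordered} transfers it to the original instance.
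\end{proof}

\begin{corollary}\label{cor:subsidy}
In the setting of Theorem~\ref{thm:main}, suppose that every good is worth at most $1$ to every agent. One can compute in polynomial time an allocation and payments $p_i\ge0$ with $v_i(A_i)+p_i\ge\MMS_i(M,n)$ for all $i$ and $\sum_ip_i=O(r\log^2n\log m)$.
\end{corollary}

\begin{proof}
In the ordered instance, apply Lemma~\ref{lem:types} with $M'=M$ and with $T$ consisting of $q$ imaginary copies of $e_1$. Replace each imaginary good by a payment of $1$, allocate the unused goods arbitrarily, and apply Lemma~\ref{lem:ordered}.
\end{proof}

\section{Conclusion}

For goods, unlike for chores, exact maximin-awareness cannot be restored by disregarding a constant number of items. With equal weights and a fixed number of types, polylogarithmically many goods are enough. With unequal weights, $n-2$ may be necessary. For a fixed number $r\ge2$ of types, equal weights and polynomially many goods, the worst case lies between $\Omega(\log^*n)$ and $O(\log^3n)$. Our method pays separately for each type. We do not determine the best dependence on $r$, or whether the factor $\log m$ is needed.

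\appendix

\section{Generalization for Chores}

\subsection{Rounding for a single cost function}

We keep the notation for profiles and now read values as costs.

\begin{theorem}\label{thm:chores}
Consider a fractional solution of size $s\ge1$ whose bundles have value at most $\tau$, and whose profile $F$ satisfies $|F|\le m$, where $m\geq2$. Let $K=400\lambda\ell^2$, with $\lambda$ and $\ell$ as in Theorem~\ref{thm:round}. One can compute in polynomial time bundles $B_1,\ldots,B_s$, each of value at most $\tau$, with
\[
B_1+\cdots+B_s\ \ge\ F-(3K+1).
\]
\end{theorem}

\begin{proof}
If $|F|<3K+1$, empty bundles suffice. Otherwise, let $u$ be the largest value with $F(u)\ge3K+1$. The required inequality holds automatically at every $t>u$. So we may lower all larger values to $u$ and rescale to $u=1$. We also lower $\tau$ to the largest value of a bundle in the solution. Now $F(1)\ge3K+1$ and $\tau\ge1$.

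\underline{Step 1.} We find $s$ bundles of value at most $\tau$, with sum $S$, and a bundle $R$ such that $S+R\ge F$ and $v(R)\le K$. Start with $R$ empty, and run Algorithm~\ref{alg:round} with the following changes. Its first step is omitted, so the current profile $F$ and size $s$ satisfy $v(F)\le s\tau$. When $b<s$, we take $Z=\epsilon F+\epsilon(F+G_h)$ and round values down. We add to $Q$ the fewest unit items that make $v(Q)\ge b\tau$. Then $Q\ge Z$, and $v(Q)\le b\tau+321\lambda\ell$ by (\ref{eq:loss}) and $h\le\ell$.

Apply Lemma~\ref{lem:fill} with $\theta=\tau-\sigma\ge0$. The kits of Lemma~\ref{lem:kits} are suitable, since they are empty if $h=1$, and $\tau/2\le\theta$ if $h\ge2$. We obtain $b-1$ bundles with values in $[\tau-\sigma,\tau)$. As $b\sigma\le64\lambda$, the rest of $Q$ has value at most $\tau+385\lambda\ell$. Let the last bundle be a maximal part of this rest with value at most $\tau$. Move what is left, together with one new unit item, to $R$. This increases $v(R)$ by at most $385\lambda\ell+2\le400\lambda\ell$.

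If $b=s$, then $Q\ge F$. If $b<s$, then Lemma~\ref{lem:group} gives
\[
(1-2\epsilon)F^\downarrow+Q+1\ \ge\ (1-2\epsilon)F-\epsilon G_h+Z\ =\ F .
\]
Thus the finished bundles, the residual and the addition to $R$ sum to at least the current profile. The size of the residual halves as in Lemma~\ref{lem:one}, so at most $\ell$ rounds complete the step.

\underline{Step 2.} Divide $R$ into parts of value at most $1$, merging two parts whenever possible. At most one part has value at most $1/2$, so there are at most $2K+1$ parts. The $s$ bundles contain $S(1)\ge F(1)-R(1)\ge2K+1$ unit items. Substitute each part for a different unit item. No bundle increases in value, and the new sum is at least $S+R-(2K+1)\ge F-(2K+1)$.
\end{proof}

\subsection{New findings for chores}

For an additive cost function $c_i$, the maximin share of agent $i$ is the minimum of $\max_jc_i(C_j)$ over all $n$-partitions of the chores. Types are defined as for goods.

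\begin{corollary}\label{cor:chores}
For $m$ chores and $n$ additive agents of equal weight and $r$ types, one can allocate all but $O(r\log^2n\log m)$ chores in polynomial time so that no agent's cost exceeds her maximin share of the full set of chores.
\end{corollary}

\begin{proof}
Consider the ordered instance, with chores $f_1,\ldots,f_m$ in nonincreasing order of cost. If some agent has cost zero for all chores, give them all to her. Otherwise scale so that $f_1$ costs $1$ to everyone. Fix a type $t$ with $n_t$ agents, and let $F_t$ be its profile of all chores.

Solve the fractional bin packing program with capacity $\tau\ge1$ within a factor $1+1/m$ \cite{kk,pst}, covering each chore exactly once. Accept $\tau$ if the objective is at most $(1+1/m)n$. Every $\tau$ that is at least the maximin share is accepted. So binary search, as in Lemma~\ref{lem:types}, finds an accepted $\tau$ that is at most the maximin share. Multiply its solution by $n_t/((1+1/m)n)$, and pad it with the empty bundle to size $n_t$. The profile is at least $\frac{n_t}nF_t-1$.

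Theorem~\ref{thm:chores} gives $n_t$ bundles of cost at most $\tau$ whose sum is at least $\frac{n_t}nF_t-(3\kappa+2)$. Regard their items as slots, and add $m$ slots of cost zero. At least $pn_t/n-(3\kappa+2)$ slots of this type are large enough for $f_p$. Over all types there are at least $p-q'$ such slots, where $q'=r(3\kappa+2)$. Hence $f_{q'+1},\ldots,f_m$ can be placed in distinct slots, in this order.

Finally, for $p=m,m-1,\ldots,q'+1$, let the owner of $f_p$ pick her cheapest remaining chore of the original instance. At that moment $p$ chores remain, so this chore costs her no more than $f_p$ does.
\end{proof}

\begin{corollary}\label{cor:bins}
There is a polynomial-time algorithm that, given any bin packing instance with $m$ items, packs all but $O(\log^3m)$ of them into at most the optimal number of bins.
\end{corollary}

\begin{proof}
Assume that one bin is not enough. Apply Corollary~\ref{cor:chores} with $r=1$ for $n=2,\ldots,m$, and stop at the first $n$ for which all bundles fit into bins. This happens no later than the optimal number of bins, where the maximin share is at most the capacity.
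\end{proof}

\paragraph{Remark.} The error in Theorem~\ref{thm:chores} is optimal up to the exponent of the logarithm. Each unpacked item can be given its own bin, so the error bounds the additive integrality gap of bin packing. Ripatti has shown that this gap can be of order $\sqrt{\log m/\log\log m}$; see \cite[Section 4.3]{farhat}.

\end{document}
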